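# ALTERNATED INERTIA ACCELERATES SINGLE PROJECTION ALGORITHMS FOR ANGLE-BOUNDED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that alternated inertia improves the order of convergence of single projection methods for variational inequalities whose operator is Lipschitz continuous and $\sigma$-angle-bounded. Such operators are monotone but need not be gradients. For each $\sigma\ge1$ we construct a small relaxation parameter and one unbounded sequence of inertial parameters. With these and a small step size, the subgradient extragradient, projection and contraction, and Tseng methods converge weakly in a real Hilbert space, are Fejér monotone along a prescribed subsequence, and have best residual $O(n^{-1-\gamma})$. Under an error bound with condition number $\kappa$, they need $O(\kappa^{1/(1+\gamma)}\log(1/\varepsilon))$ iterations. The gain $\gamma$ is at least a very small absolute constant times $\sigma^{-1/2}$, and no method working in the span of the operator values can gain more than $\sigma^{-1/2}/3$. Linear schemes with bounded memory and bounded period cannot improve the exponent of $\kappa$ on this class at all.

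**Key Words and Phrases:** Variational inequality, alternated inertial method, angle-bounded operator, acceleration, regularizing effect, Fejér monotonicity.

**2020 Mathematics Subject Classification:** 47J20, 47J25, 47H05, 47H20, 65K15.

## 1. Introduction

The purpose of this paper is to decide whether alternated inertia can make a projection method faster by more than a constant factor. Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $A:\mathcal H\to\mathcal H$. We consider the problem

$$\text{find } x^*\in C\text{ such that }\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{VIP}$$

We write $\mathrm{VI}(C,A)$ for its solution set. The accuracy of $y\in C$ is measured by the residual $r(y)=\operatorname{dist}(0,Ay+N_C(y))$, where $N_C$ is the normal cone.

The projection and contraction method [12], Tseng's method [23] and the subgradient extragradient method [8] project onto $C$ once per iteration. Following Mu and Peng [15], several authors have equipped them with an inertial step at every second iteration [18, 20, 22]. In particular, Tan, Petruşel, Qin and Yao [22] showed that under-relaxation permits inertial parameters larger than one. They obtained weak and linear convergence for pseudo-monotone and strongly pseudo-monotone operators, respectively, and observed numerically that more inertia gives more speed. However, their parameters are bounded, and bounded parameters cannot change the order of the complexity (see Remark 4.1).

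Some structure beyond monotonicity is needed for such a change. For Lipschitz monotone operators, the residual $O(1/n)$ is optimal among first-order methods [26], and so is the linear rate $1-O(1/\kappa)$ in the strongly monotone case [3]. The known ways around these barriers are of three kinds.

- For convex minimization, one can use Nesterov's inertia [16], or occasional long steps as in [1, 11, 24]. The proofs depend on the objective function.
- If $A$ is given as a gradient plus a monotone remainder, the gradient part can be accelerated [9, 14]. The dependence on the remainder does not improve.
- Spectral methods apply to affine problems, or locally [3].

For unconstrained biaffine games, Wu et al. [25] recently improved the last-iterate rate of the extragradient method by step sizes alone, and asked whether this extends to nonlinear problems.

The structure we use was introduced by Brézis and Browder [7]. An operator is $\sigma$-angle-bounded if

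$$\langle Ax-Az,z-y\rangle\le\sigma\langle Ax-Ay,x-y\rangle\quad\text{for all }x,y,z.$$

This class contains convex gradients, 3-cyclically monotone operators and sectorial linear operators. It also contains nonlinear operators without a potential whose condition number is arbitrarily large while $\sigma$ stays fixed (Example 5.1).

For Lipschitz continuous $\sigma$-angle-bounded operators, we prove the following.

1. The iterations of [18, 22], with new parameters, attain the best residual $O(n^{-1-\gamma})$. Under an error bound they attain the complexity $O(\kappa^{1/(1+\gamma)}\log(1/\varepsilon))$. The inertial sequence depends only on $\sigma$, and $\gamma\ge10^{-10}\sigma^{-1/2}$ (Theorems 3.2 and 4.1).
2. The order $\sigma^{-1/2}$ of the gain is optimal, even among span methods with unlimited memory (Theorem 4.2).
3. No linear scheme with bounded memory and period improves the exponent of $\kappa$, however it is tuned (Theorem 4.3). This includes the constant-parameter methods of Polyak and Nesterov.

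We know of no earlier result in which long steps alone give such a gain for nonlinear operators without a potential. The main tool, Theorem 3.1, extends the regularizing effect of gradient flows [2, 6] to Lipschitz angle-bounded operators. The idea of nesting long steps between stabilizing runs appears in [1, 11] and, for stiff differential equations, in [10].

Our constants are far too poor for practical use; the results concern the order of convergence. Pseudo-monotone operators that are not monotone are not covered.

Section 2 collects preliminary facts. Section 3 constructs the parameters and proves global convergence. Section 4 treats the linear rate and the limits of acceleration. Section 5 gives applications, and Section 6 concludes.

## 2. Preliminaries

**Definition 2.1** ([7])**.** A possibly set-valued operator $B$ is *$\sigma$-angle-bounded* if

$$\langle x'-z',z-y\rangle\le\sigma\langle x'-y',x-y\rangle\quad\text{whenever }x'\in Bx,\ y'\in By,\ z'\in Bz.\tag{2.1}$$

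**Remark 2.1.** (1) Taking $(y,y')=(x,x')$ shows that $B$ is monotone, so $\sigma$ may always be increased. For $\sigma=1$, (2.1) is 3-cyclic monotonicity, which holds for subdifferentials and normal cones.

(2) Property (2.1) is preserved by sums, by positive multiples, and by $B\mapsto D^*BD$ for bounded linear $D$.

(3) If $B$ is $\mu$-strongly monotone and $\ell$-Lipschitz, the left side of (2.1) is at most $\ell\|x-z\|\|x-y\|-\mu\|x-z\|^2$. Hence $\sigma=\ell^2/(4\mu^2)$ works.

(4) Let $B$ be linear, with complex numerical range in the sector $|\arg\zeta|\le\varphi$, where $0<\varphi<\pi/2$. Then $\sigma=1/(4\cos^2\varphi)$ works. Indeed, expanding $\operatorname{Re}\big(e^{i(\pi/2-\varphi)}\langle Bu,u\rangle\big)\ge0$ for $u=x-z-\sqrt\sigma e^{i\varphi}(x-y)$ gives (2.1).

Let $F:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous. We write $J_\tau=(I+\tau F)^{-1}$, and $S(t)x$ for the solution of $\dot u=-Fu$, $u(0)=x$. The maps $J_\tau$ and $S(t)$ are nonexpansive, and $\|FS(t)x\|$ is nonincreasing in $t$ [6].

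For $p_k=J_\tau^kx$ and $g_k=Fp_k$ we have $p_{k+1}=p_k-\tau g_{k+1}$, and therefore

$$\|g_k\|^2-\|g_{k+1}\|^2=\|g_k-g_{k+1}\|^2+\frac2\tau\langle g_k-g_{k+1},p_k-p_{k+1}\rangle.\tag{2.2}$$

Both terms on the right are nonnegative.

**Lemma 2.1.** *For $x,u\in\mathcal H$ and $t>0$, we have $\|Fx\|^2\le\|Fu\|^2+t^{-2}\|x+tFx-u\|^2$.*

*Proof.* By monotonicity, $\|x-u+tFx\|^2+t^2\|Fu\|^2-t^2\|Fx\|^2\ge\|x-u+tFu\|^2\ge0$. □

The next estimate is of the type proved by Nochetto, Savaré and Verdi [17]. We include its proof.

**Lemma 2.2.** *If $F$ is $\sigma$-angle-bounded, then*

$$\|J_\tau^kx-S(k\tau)x\|^2\le\frac{\sigma\tau^2}{2}\big(\|Fx\|^2-\|FJ_\tau^kx\|^2\big).$$

*Proof.* On $[j\tau,(j+1)\tau]$ put $s=j+1-t/\tau$, $X=sp_j+(1-s)p_{j+1}$ and $u=S(t)x$. Monotonicity, (2.1) and (2.2) give

$$\frac{d}{dt}\|X-u\|^2=2\langle g_{j+1}-Fu,u-X\rangle\le2s\sigma\langle g_{j+1}-g_j,p_{j+1}-p_j\rangle\le s\sigma\tau\big(\|g_j\|^2-\|g_{j+1}\|^2\big).$$

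Integrate and sum over $j<k$. □

**Lemma 2.3** ([4])**.** *Suppose that $\{x_n\}$ is Fejér monotone with respect to a nonempty set $Z$, that is, $\|x_n-z\|$ is nonincreasing for each $z\in Z$. If all its weak sequential cluster points lie in $Z$, then it converges weakly to a point of $Z$.*

## 3. Main results

We work under the following conditions.

(C1) The set $C$ is closed and convex, and $\mathrm{VI}(C,A)\ne\emptyset$.

(C2) The operator $A$ is $L$-Lipschitz continuous on $\mathcal H$ and $\sigma$-angle-bounded on $C$, with $\sigma\ge1$.

### 3.1. The algorithm

---

**Algorithm 3.1** Alternated inertial single projection method.

**Initialization:** Take $\theta\in(0,1]$, $\alpha_n\ge0$, $\lambda=\theta/(4L)$ and $x_0\in\mathcal H$. Set $n=0$.

**Step 1.** Put $w_n=x_n$ if $n$ is even, and $w_n=x_n+\alpha_n(x_n-x_{n-1})$ if $n$ is odd.

**Step 2.** Put $y_n=P_C(w_n-\lambda Aw_n)$ and $d_n=w_n-y_n-\lambda(Aw_n-Ay_n)$.

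**Step 3.** Put $x_{n+1}=(1-\theta)w_n+\theta z_n$, using one of the following rules:

(a) $z_n=P_{T_n}(w_n-\lambda Ay_n)$, where $T_n=\{x:\langle w_n-\lambda Aw_n-y_n,x-y_n\rangle\le0\}$;

(b) $z_n=w_n-\eta_nd_n$, where $\eta_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$, and $\eta_n=1$ if $d_n=0$;

(c) $z_n=w_n-d_n$.

Increase $n$ by one and return to **Step 1**.

---

Rules (a) and (b) are the algorithms of [22], with a constant step size and the remaining free parameters set to one. Rule (c) is the algorithm of [18].

We first write all three as perturbed explicit steps for a single operator, in the spirit of [21]. Put

$$h_n=\theta(1+\alpha_{n+1})\quad(n\text{ even}),\qquad h_n=\theta\quad(n\text{ odd}).\tag{3.1}$$

**Lemma 3.1.** *Assume (C1) and (C2). Then $F=I-(I+\lambda(A+N_C))^{-1}$ is $1$-Lipschitz and $\sigma$-angle-bounded, and its zero set is $\mathrm{VI}(C,A)$. Moreover,*

$$w_{n+1}=w_n-\hat h_nv_n,\quad v_n=F(w_n+e_n),\quad\|e_n\|\le\frac\theta2\|v_n\|,\quad\frac{h_n}2\le\hat h_n\le2h_n\tag{3.2}$$

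*for suitable $e_n$ and $\hat h_n$, and $r(y_n)\le\|v_n\|/\lambda$.*

*Proof.* The operator $B=\lambda(A+N_C)$ is maximal monotone [19], so $F$ is firmly nonexpansive and has the same zeros. By Remark 2.1, $B$ satisfies (2.1). Apply (2.1) to the three graph points $(u-Fu,Fu)$, $u\in\{x,y,z\}$, and add

$$\langle Fx-Fz,Fz-Fy\rangle\le\tfrac14\|Fx-Fy\|^2.$$

This gives (2.1) for $F$.

Let $v_n=d_n$ under rules (b) and (c), and $v_n=w_n-z_n$ under rule (a). In each case $v_n-\lambda Ay_n$ is a nonnegative multiple of $w_n-\lambda Aw_n-y_n\in N_C(y_n)$. Thus $v_n\in By_n$, which bounds $r(y_n)$ and shows that $v_n=F(w_n+e_n)$ with $e_n=y_n+v_n-w_n$.

Under (b) and (c), $e_n=\lambda(Ay_n-Aw_n)$. Under (a), $e_n=y_n-z_n$ and $y_n=P_{T_n}(w_n-\lambda Aw_n)$. In all cases,

$$\|e_n\|\le\lambda\|Aw_n-Ay_n\|\le\frac\theta4\|v_n-e_n\|,$$

so $\|e_n\|\le\theta\|v_n\|/3$. Under (b), this also gives $|\eta_n-1|\le\theta/3$. Finally, Steps 1 and 3 give $w_{n+1}=w_n-h_n(w_n-z_n)$. □

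From now until Theorem 4.1, $F$ is $1$-Lipschitz and $\sigma$-angle-bounded, with zero set $Z\ne\emptyset$.

### 3.2. The regularizing effect

The first lemma uses only monotonicity.

**Lemma 3.2.** *For $x,u\in\mathcal H$, $\tau>0$ and $k\ge1$,*

$$\|FJ_\tau^kx\|^2\le\|Fu\|^2+\frac{18\|x-u\|^2}{k\tau^2}.$$

*Proof.* In the notation of (2.2), put $a_k=\|g_k\|^2-\|Fu\|^2$ and $b=\|x-u\|^2/\tau^2$. The sequence $\{a_k\}$ is nonincreasing, and $a_1\le b$ by Lemma 2.1. This settles $k<8$.

Let $k\ge8$, $m=\lfloor\sqrt{k/2}\rfloor\ge2$ and $u'=J_\tau^{k-m}u$. Then $\|Fu'\|\le\|Fu\|$, $\|p_{k-m}-u'\|\le\|x-u\|$, and

$$p_k+m\tau g_k-u'=(p_{k-m}-u')+\tau\sum_{j=k-m+1}^k(g_k-g_j).$$

For these $j$, (2.2) gives $\|g_k-g_j\|^2\le(k-j)(a_{k-m+1}-a_k)$. Lemma 2.1 with $t=m\tau$ therefore yields

$$a_k\le\frac{2b}{m^2}+m(a_{k-m+1}-a_k).$$

We have $2k/m^2\le9$ and $m(m-1)/(k-m+1)\le1/2$. By the induction hypothesis,

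$$(m+1)ka_k\le9b+\frac{18bmk}{k-m+1}\le18b(m+1).\qquad\square$$

**Theorem 3.1.** *Let $M=3\cdot10^7\sigma$. For all $x,u\in\mathcal H$ and $t>0$,*

$$\|FS(t)x\|^2\le\|Fu\|^2+\frac{M\|x-u\|^2}{t^2}.\tag{3.3}$$

*Proof.* Put $m=\lceil120\sigma\rceil$. For $i\ge0$, let

$$\tau_i=\frac{2^{-i}t}{12m},\qquad k_i=m(i+1)^2,\qquad t_i=\sum_{l=0}^ik_l\tau_l.$$

Then $t_i\to t$, and $t_i$ is an integer multiple of $\tau_i$. Define

$$P_i=J_{\tau_i}^{t_i/\tau_i}x,\qquad E_i=\|Fx\|^2-\|FP_i\|^2\ge0.$$

For $i\ge1$, let $P_i'=J_{\tau_i}^{t_{i-1}/\tau_i}x$. Comparing both $P_i'$ and $P_{i-1}$ with $S(t_{i-1})x$ by Lemma 2.2, we obtain

$$\|P_i'-P_{i-1}\|^2\le\sigma\tau_i^2(E_i+4E_{i-1}).$$

Since $P_i=J_{\tau_i}^{k_i}P_i'$, Lemma 3.2 gives

$$E_{i-1}-E_i\le\frac{18\sigma}{k_i}(E_i+4E_{i-1}).$$

Hence $E_i\ge(1-90\sigma/k_i)E_{i-1}$; this is trivial when $E_i>E_{i-1}$. As $\sum_{i\ge1}90\sigma/k_i\le1/2$, it follows that $E_i\ge E_0/2$.

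Lemma 2.2 shows that $P_i\to S(t)x$. Bounding $E_0$ from below by Lemma 3.2, we arrive at

$$\|FS(t)x\|^2\le\frac12\|Fx\|^2+\frac12\|Fu\|^2+\frac{1296m\|x-u\|^2}{t^2}.$$

This holds for all $x$, $u$ and $t$, so we may apply it to $S(s)x$ and $S(s)u$. With $a(s)=\|FS(s)x\|^2-\|Fu\|^2$ and $s_i=(3/4)^it$, we get

$$a(s_i)\le\frac12a(s_{i+1})+20736m\Big(\frac{16}9\Big)^i\frac{\|x-u\|^2}{t^2}.$$

The function $a$ is bounded, so iteration gives $a(t)\le186624m\|x-u\|^2/t^2$. Since $m\le121\sigma$, (3.3) follows. □

**Remark 3.1.** For convex gradients, (3.3) is known with $M=1$ [2]. The coefficient one in front of $\|Fu\|^2$ is essential below, because we apply (3.3) at arbitrarily many scales.

### 3.3. An estimate for arbitrary steps

In this subsection $h_0,\dots,h_{N-1}$ are arbitrary positive numbers, and

$$w_{n+1}=w_n-h_nv_n,\qquad v_n=F(w_n+e_n),\qquad\|e_n\|\le\min\{h_n,1/2\}\|v_n\|.$$

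Put $t_n=\sum_{j<n}h_j$, and let $u_k(t)=S(t-t_k)w_k$ for $t\ge t_k$. Fix $x^*\in Z$ and define

$$\Gamma_n=\max_{k\le n}\|Fu_k(t_n)\|^2,\qquad q_n=h_n^2\Gamma_n,\qquad\rho_n=\langle v_n,w_n+e_n-x^*\rangle\ge0,$$

$$Q=\sum_{n<N}q_n,\qquad D=\sum_{n<N}h_n\rho_n.$$

Since $F$ is $1$-Lipschitz, $\|v_n\|\le2\|Fw_n\|\le2\sqrt{\Gamma_n}$. Expanding the square gives

$$\|w_{n+1}-x^*\|^2\le\|w_n-x^*\|^2-2h_n\rho_n+12q_n.\tag{3.4}$$

**Lemma 3.3.** *For $k\le l\le N$ and $t\ge t_l$, we have $\|u_k(t)-u_l(t)\|^2\le18\sum_{j=k}^{l-1}q_j$.*

*Proof.* For $j\ge k$ and $s\in[t_j,t_{j+1}]$, put $X(s)=w_j-(s-t_j)v_j$. By monotonicity,

$$\frac d{ds}\|X-u_k\|^2\le2\langle v_j-Fu_k,w_j+e_j-X\rangle\le12\Gamma_j(h_j+s-t_j).$$

Integration proves the claim at $t=t_l$. Nonexpansiveness extends it to later times. □

The next lemma reduces the nonlinear problem to a scalar linear inequality.

**Lemma 3.4.** *If $t_N\ge1$, then for $0\le n\le N$,*

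$$\Gamma_n\le2304M\left[\frac{23\sigma(D+Q)}{(1+t_n)^2}+\sum_{j<n}\frac{q_j}{(1+t_n-t_{j+1})^2}\right].\tag{3.5}$$

*Proof.* We first bound $\Lambda=\max_{0\le s\le t_N}(1+s)^2\|Fu_0(s)\|^2$.

Let $1\le s\le t_N$. The steps with $t_j\le s/2$ have total length at least $s/2$, so one of them satisfies $\rho_j\le2D/s$. Put $y=w_j+e_j$ and $u=J_sy$. Inequality (2.1) for the triple $(x^*,y,u)$ reads $s\|Fu\|^2\le\sigma\rho_j$. Thus

$$\|y-u\|^2=s^2\|Fu\|^2\le2\sigma D.$$

By Lemma 3.3 and $\|e_j\|^2\le4q_j$, we have $\|u_0(t_j)-u\|^2\le54Q+6\sigma D$. Theorem 3.1, applied over the time $s-t_j\ge s/2$, gives

$$s^2\|Fu_0(s)\|^2\le216\sigma M(D+Q).$$

For $s\le1$, Lipschitz continuity and Gronwall's inequality give $\|Fu_0(s)\|\le e\|Fu_0(1)\|$. Therefore

$$\Lambda\le6480\sigma M(D+Q).\tag{3.6}$$

This proves (3.5) for $n=0$.

Now let $n\ge1$ and $m\le n$. Let $I\ge0$ be the least integer with $2^{-I}t_n\le1$, and put

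$$s_i=(1-2^{-i})t_n,\qquad k_i=\max\{k\le m:t_k\le s_i\},\qquad b_i=\|Fu_{k_i}(s_{i+1})\|^2.$$

Then $k_0=0$ and $b_0\le4\Lambda/(1+t_n)^2$. For $1\le i\le I$, apply Theorem 3.1 to $u_{k_i}(s_i)$ and $u_{k_{i-1}}(s_i)$. With Lemma 3.3, this gives

$$b_i\le b_{i-1}+\frac{18M}{(2^{-i-1}t_n)^2}\sum_{j=k_{i-1}}^{k_i-1}q_j.$$

Each $j$ in this sum has $t_{j+1}>s_{i-1}$, and hence $1+t_n-t_{j+1}\le8\cdot2^{-i-1}t_n$. Finally, Lipschitz continuity and Lemma 3.3 give

$$\|Fu_m(t_n)\|^2\le2b_I+36\sum_{j=k_I}^{m-1}q_j,$$

where each $j$ has $t_n-t_{j+1}\le1$. The ranges of $j$ are disjoint. Combining these inequalities and maximizing over $m$, we obtain

$$\Gamma_n\le\frac{8\Lambda}{(1+t_n)^2}+2304M\sum_{j<n}\frac{q_j}{(1+t_n-t_{j+1})^2}.$$

It remains to insert (3.6). □

### 3.4. The inertial parameters

Replacing $\sigma$ by $\lceil\sigma\rceil\le2\sigma$, we assume that it is an integer. Fix

$$K=36864M,\qquad\theta=\frac{10^{-6}}{K\sigma},\qquad c=\frac1{150\sqrt K},\qquad\nu=\frac c{13}.$$

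A *word* is a finite sequence $h=(h_0,\dots,h_{N-1})$ of positive *letters*. Its *duration* is $T=t_N$. A nonempty chain of indices $j_1<\dots<j_s$ has the $s+1$ *gaps*

$$t_{j_1},\quad t_{j_2}-t_{j_1+1},\quad\dots,\quad T-t_{j_s+1}.$$

The *weight* of the chain is $\prod_iKh_{j_i}^2\prod_{\text{gaps }g}(1+g)^{-2}$. We define $\Pi(h)$ as $(1+T)^2$ times the sum of the weights of all nonempty chains. This sum arises when (3.5) is iterated. We seek words with large duration, few letters and small $\Pi$.

Suppose that $h$ is cut into consecutive words $h^k$, occupying time intervals $I_k$. Put $I_0=\{0\}$, $I_\infty=\{T\}$, and

$$d_{ik}=1+\operatorname{diam}(I_i\cup I_k),\qquad\omega_k=(1+|I_k|)^2\Pi(h^k),$$

$$\Sigma_1=\sum_k\omega_k(d_{0k}^{-2}+d_{k\infty}^{-2}),\qquad\Sigma_2=\max_{i\ge1}\sum_{k>i}\omega_kd_{ik}^{-2}.$$

**Lemma 3.5.** *The chains that meet exactly the subwords $k_1<\dots<k_s$ have total weight at most*

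$$\frac{\omega_{k_1}\cdots\omega_{k_s}}{(d_{0k_1}d_{k_1k_2}\cdots d_{k_s\infty})^2}.\tag{3.7}$$

*If $\Sigma_1+\Sigma_2<1/2$, then $\Pi(h)\le2\Sigma_1/(1-2\Sigma_1-2\Sigma_2)$.*

*Proof.* Consider a gap $g$ leading from $I_i$ to $I_k$, where $i<k$. Let $a-1$ and $b-1$ be the lengths of its parts in $I_i$ and $I_k$. Then $1+g=a+b-1+\operatorname{dist}(I_i,I_k)$. The quotient $ab/(1+g)$ is nondecreasing in $a,b\ge1$, so

$$\frac1{1+g}\le\frac1{ab}\cdot\frac{(1+|I_i|)(1+|I_k|)}{d_{ik}}.$$

The factors $a^{-2}$ and $b^{-2}$ are the end factors of the chains inside the subwords. Summing separately within each subword gives (3.7).

Since $d_{i\infty}\le d_{ik}+d_{k\infty}$, we have

$$d_{ik}^{-2}d_{k\infty}^{-2}\le2d_{i\infty}^{-2}(d_{ik}^{-2}+d_{k\infty}^{-2}).$$

Sum (3.7) over $k_s$, then over $k_{s-1}$, and so on. The result is at most $(2\Sigma_1+2\Sigma_2)^{s-1}\,2\Sigma_1(1+T)^{-2}$. Now sum over $s$. □

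Call a word *plain* if its letters lie in $[\theta,3\theta]$. Cut such a word into single letters. Then $\omega_k=Kh_k^2(1+h_k)^4\le4K\theta h_k$. Comparison with $\int_0^\infty(1+t)^{-2}dt=1$ gives $\Sigma_1\le8K\theta$ and $\Sigma_2\le4K\theta$. Hence

$$\Pi(h)\le2\cdot10^{-5}/\sigma\quad\text{for every plain word }h.\tag{3.8}$$

We define words $W(T)$ and $G(T,m)$ of duration $T\ge1$, where $m\in\{2000,2000\sigma\}$, by simultaneous recursion. For now only the durations of their plain parts are specified.

**The word $W(T)$.** If $T<48000$, it is plain. Otherwise, with $T'=(1-c)T/2$, it is the concatenation

$$G(T',2000),\quad cT,\quad G(T',2000).$$

We call $cT$ a *long letter*.

**The word $G(T,m)$.** If $T<8m$, it is plain, and we put $J=0$. Otherwise let $J$ be the largest integer with $T\ge2m4^J$, and proceed as follows.

- For $1\le j\le J$, call $[2^{-j-1}T,2^{-j}T]$ and its reflection about $T/2$ the *bands of level $j$*.
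- Cut each band of level $j$ into $m2^j$ cells of length $\ell_j=T/(2m4^j)\ge1$, and fill each cell with $W(\ell_j)$.
- Fill the two remaining end intervals with plain words.

Durations are at least halved at each stage, so the recursion terminates. Every plain part has duration at least one.

**Lemma 3.6.** *These words have the following properties.*

1. *$\Pi(W(T))\le1/100$ and $\Pi(G(T,m))\le3/m$.*
2. *$G(T,2000\sigma)$ has at most $b_0T^{1-\nu}$ letters, where $b_0$ depends only on $\sigma$.*
3. *Its plain parts can be chosen so that the number of letters is even, all letters are at least $\theta$, and those with odd index equal $\theta$.*

*Proof.* (1) We argue by induction. Cut $G(T,m)$ into its cells and two plain ends. A cell of level $j$ has $\omega_k\le0.04\ell_j^2$. Suppose that a band of level $j$ lies at distance at least $2^{-j-2}T$ from $I_i$. Its contribution to $\sum_k\omega_kd_{ik}^{-2}$ is then at most

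$$\frac{m2^j\cdot0.04\ell_j^2}{(2^{-j-2}T)^2}=\frac{0.16}{m2^j}.$$

All such bands together contribute at most $0.32/m$. By (3.8), each plain end contributes at most $0.04/m$. Every band has the required distance from $0$ and from $T$, so $\Sigma_1\le0.8/m$.

In $\Sigma_2$, the distance condition can fail only for the band containing $I_i$ and the next band. Each of these contributes at most $0.04\sum_{s\ge1}s^{-2}<0.066$. Thus $\Sigma_2\le0.14$, and Lemma 3.5 gives $\Pi(G(T,m))\le3/m$.

For $W(T)$, put $\varepsilon=3/2000$. By (3.7), chains that avoid the central letter contribute at most $2\varepsilon+\varepsilon^2$ to $\Pi$. The sum over chains that contain it factorizes. Since $1+T\le3(1+T')$, these contribute at most

$$(1+T)^2Kc^2T^2\frac{(1+\varepsilon)^2}{(1+T')^4}\le82Kc^2<0.004.$$

The total is less than $1/100$.

(2) Let $V$ denote the total duration of the plain parts. We claim that $V(W(T))\le2T^{1-\nu}$. This is clear for $T<48000$. Assume it for the cells of $G(T,m)$. The cells of level $j$ have total duration $2^{-j}T$. The plain remainder has duration $\sum_{j>J}2^{-j}T$, and $T/(2m4^j)<1$ for $j>J$. Therefore

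$$V(G(T,m))\le2\sum_{j\ge1}2^{-j}T\Big(\frac{2m4^j}T\Big)^\nu=\frac{2(8m)^\nu}{2-4^\nu}T^{1-\nu}.\tag{3.9}$$

Since $T'\ge T/3$, it follows that

$$V(W(T))\le2(1-c)\frac{48000^\nu}{2-4^\nu}T^{1-\nu}\le2(1-c)e^{13\nu}T^{1-\nu}\le2T^{1-\nu}.$$

This proves the claim, and hence (3.9) for all $T$. Every long letter is immediately preceded by a plain word, so there are at most $2V/\theta$ letters.

(3) A plain word of duration $\tau\ge1$ may be given either $\lfloor\tau/\theta\rfloor$ or $\lfloor\tau/\theta\rfloor-1$ letters. Make them all equal to $\theta$, except for one of even index, which absorbs the remainder. Working from left to right, choose these numbers so that each long letter has even index and the total is even. □

Put $p=1-\nu/2$ and $\gamma=1/p-1$. In terms of the original $\sigma$, we have $\gamma\ge\nu/2\ge10^{-10}\sigma^{-1/2}$.

Call $G(2^k,2000\sigma)$ the *block* of duration $2^k$. For $s=1,2,\dots$, *round* $s$ consists of $\lceil2^{p(s-k)}\rceil$ blocks of duration $2^k$, for $k=1,\dots,s$ in this order. Let $\{h_n\}$ be the concatenation of all rounds. Let $0=n_0<n_1<\cdots$ be the indices at which blocks begin; these are even. By Lemma 3.6(3), we may impose the following condition.

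(C3) The parameter $\theta$ is as above, and $\alpha_{n+1}=h_n/\theta-1$ for even $n$.

By Lemma 3.6(2), round $s$ has at most $2b_02^{ps}\sum_{k\ge1}2^{-\nu k/2}$ letters. Hence there is $b=b(\sigma)$ such that

$$\text{the first }s\text{ rounds contain at most }b2^{ps}\text{ letters}.\tag{3.10}$$

### 3.5. Global convergence

**Lemma 3.7.** *Let $w_0,\dots,w_N$ satisfy (3.2) along a block of duration $T$. Form $D$ and $Q$ with the steps $\hat h_n$, and put $K_1=\sqrt{7K\sigma}$. Then*

$$Q\le D/12,\qquad\|w_N-x^*\|^2+D\le\|w_0-x^*\|^2,\qquad\|Fw_N\|\le K_1\sqrt D/T.$$

*Moreover, $\|w_n-x^*\|^2\le2\|w_0-x^*\|^2$ for $0\le n\le N$.*

*Proof.* Lemma 3.4 applies to the steps $\hat h_n$, because $\hat h_n\ge\theta/2$ and their sum is at least $T/2\ge1$. Let $t_n$ now denote the partial sums of the letters $h_n$, and put $E=23\sigma(D+Q)$. Since $h_n/2\le\hat h_n\le2h_n$ and $K=16\cdot2304M$, we obtain

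$$\Gamma_n\le\frac K4\left[\frac E{(1+t_n)^2}+\sum_{j<n}\frac{q_j}{(1+t_n-t_{j+1})^2}\right],\qquad q_n\le4h_n^2\Gamma_n.$$

By induction, $q_n$ is at most $E$ times the sum of the weights of the chains ending at $n$, with the factor of the last gap omitted. That factor is at least $(1+T)^{-2}$. Consequently,

$$Q\le E\,\Pi(h),\qquad\Gamma_N\le\frac{KE(1+\Pi(h))}{4(1+T)^2}.$$

By Lemma 3.6, $23\sigma\Pi(h)\le69/2000<1/13$. Thus $Q\le D/12$ and $\Gamma_N\le7K\sigma D/T^2$. Summing (3.4) proves the remaining assertions. □

**Theorem 3.2.** *Assume (C1)–(C3), and let $\{x_n\}$ be generated by Algorithm 3.1. Then $\{x_{n_k}\}$ is Fejér monotone with respect to $\mathrm{VI}(C,A)$, and the whole sequence $\{x_n\}$ converges weakly to a solution. Moreover,*

$$\min_{j\le n}r(y_j)\le\frac{K_\sigma L\operatorname{dist}(x_0,\mathrm{VI}(C,A))}{n^{1+\gamma}},\quad\forall n\ge1,$$

*where $\gamma\ge10^{-10}\sigma^{-1/2}$ and $K_\sigma$ depends only on $\sigma$.*

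*Proof.* Fix $x^*\in Z=\mathrm{VI}(C,A)$. Let $T_k,D_k,Q_k$ belong to the block that begins at $n_k$. Since $x_{n_k}=w_{n_k}$, Lemma 3.7 gives Fejér monotonicity, together with

$$\sum_kD_k<\infty,\qquad Q_k\to0,\qquad T_k\|Fw_{n_{k+1}}\|\to0.$$

As $F$ is maximal monotone, every weak cluster point of $\{w_{n_k}\}$ lies in $Z$. By Lemma 2.3, $w_{n_k}\rightharpoonup\bar x\in Z$.

The blocks are ordered so that $T_k\le2T_{k-1}$. For $n_k\le n\le n_{k+1}$, Lemma 3.3 therefore gives

$$\|w_n-w_{n_k}\|\le\sqrt{18Q_k}+4T_{k-1}\|Fw_{n_k}\|\to0.$$

Thus $w_n\rightharpoonup\bar x$. Each $x_n$ equals $w_n$ or lies on the segment $[w_{n-1},w_n]$, so $x_n\rightharpoonup\bar x$.

Put $R=\operatorname{dist}(x_0,Z)$. For $n\ge2b$, let $s$ be the largest integer with $b2^{ps}\le n$. Then $s\ge1$ and $2^{ps}\ge n/(2b)$. By (3.10), round $s$ ends at an index $j\le n$. Its last block has duration $2^s$, so

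$$\|Fw_j\|\le K_1R2^{-s}\le K_1R(2b/n)^{1+\gamma}.\tag{3.11}$$

For $n<2b$, the last bound holds with $j=0$. Finally, $r(y_j)\le2\|Fw_j\|/\lambda$ by Lemma 3.1. □

## 4. Linear convergence rate

We now add an error bound.

(C4) There is $\delta>0$ such that $\delta\operatorname{dist}(y,\mathrm{VI}(C,A))\le r(y)$ for all $y\in C$.

This holds if $A$ is $\delta$-strongly pseudo-monotone, as assumed in [22]. Indeed, in that case $\langle v,y-x^*\rangle\ge\delta\|y-x^*\|^2$ for all $v\in Ay+N_C(y)$. The algorithm does not need to know $\delta$.

**Theorem 4.1.** *Assume (C1)–(C4), and put $\kappa=1+L/\delta$. Then Algorithm 3.1 converges strongly to a solution $\bar x$, and*

$$\|x_n-\bar x\|\le6\exp\Big(-\frac n{K_\sigma'\kappa^{1/(1+\gamma)}}\Big)\operatorname{dist}(x_0,\mathrm{VI}(C,A)),\quad\forall n\ge0,$$

*where $K_\sigma'$ depends only on $\sigma$.*

*Proof.* For $w\in\mathcal H$, the point $y=w-Fw$ satisfies $r(y)\le\|Fw\|/\lambda$. Hence

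$$\operatorname{dist}(w,Z)\le\kappa'\|Fw\|,\qquad\kappa'=4\kappa/\theta.$$

Choose $k$ with $2K_1\kappa'\le2^k<4K_1\kappa'$. By Lemma 3.7, each block of duration $2^k$ at least halves the distance to $Z$, and no block increases it.

Put $X=n/(2b2^{pk})$. Suppose that $X\ge1$, and take $s$ as in the proof of Theorem 3.2. Then $2^{p(s-k)}\ge X$, so $s\ge k$ and round $s$ contains at least $X$ such blocks. Whether or not $X\ge1$, the last index $n_i\le n$ therefore satisfies

$$\operatorname{dist}(x_{n_i},Z)\le2^{1-X}\operatorname{dist}(x_0,Z).$$

By Lemma 3.7, all later iterates lie in the ball with center $P_Zx_{n_i}$ and radius $\sqrt2\operatorname{dist}(x_{n_i},Z)$. So does their weak limit. Thus $\|x_n-\bar x\|\le4\sqrt2\cdot2^{-X}\operatorname{dist}(x_0,Z)$. Since $p=1/(1+\gamma)$, the result follows. □

**Remark 4.1.** Unbounded parameters are necessary. Take $C=\mathcal H=\mathbb R$ and $Ax=\delta x$. If $\alpha_n\le\alpha$ and $\delta/L$ is small, then all three rules give

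$$|w_{n+1}|\ge\big(1-\theta(1+\alpha)\lambda\delta\big)|w_n|.$$

Halving the error then takes a number of iterations proportional to $L/\delta$.

**Remark 4.2.** The adaptive step size (S2) of [22] may also be used, with $\mu=\theta/8$ and the auxiliary sequences allowed there. By [22, Lemma 3.1], $\lambda_n\to\lambda>0$. Hence, for large $n$,

$$\lambda_n\|Aw_n-Ay_n\|\le\frac\theta4\|w_n-y_n\|.$$

The proof of Lemma 3.1 then gives (3.2) for large $n$, after replacing $v_n$ by $(\lambda/\lambda_n)v_n$. The margin between $\theta/3$ and $\theta/2$ absorbs this change. So Theorems 3.2 and 4.1 hold for large $n$ without knowledge of $L$, with $x_0$ replaced by some $x_{n_k}$ and $L$ by $\theta/(4\lambda)$.

We next show that the order of $\gamma$ cannot be improved. The example is a nonsymmetric variant of Nesterov's tridiagonal one [16].

**Theorem 4.2.** *Let $\sigma\ge1$, $q\in[1/2,1)$, and*

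$$\beta=1+\frac2\pi\arcsin\frac1{2\sqrt\sigma}\le1+\frac1{3\sqrt\sigma},\qquad\delta=\frac{(1-q)^\beta}q.$$

*There is an affine, $5$-Lipschitz, $\delta$-strongly monotone and $\sigma$-angle-bounded operator $A$ on $C=\mathcal H=\ell^2$, with zero $x^*\ne0$, that has the following property. Every point $x$ obtained from $0$ by linear combinations and $N$ evaluations of $A$ satisfies*

$$\|x-x^*\|\ge q^N\|x^*\|,\qquad r(x)\ge\delta q^N\|x^*\|.$$

*Proof.* Write $-(1-\zeta)^\beta=\sum_{i\ge0}a_i\zeta^i$. For $j\ge1$, put $(Bx)_j=\sum_{i\ge0}a_ix_{j-1+i}$, where the coordinate with index $0$ is zero. This is a Toeplitz operator with symbol $-(1-\zeta)^\beta/\zeta$.

Let $\varphi=\arccos(1/(2\sqrt\sigma))$. At $\zeta=e^{-i\omega}$, $0<\omega<2\pi$, the symbol has modulus at most $4$ and argument $(\omega-\pi)\varphi/\pi$. Thus $\|B\|\le4$, and $B$ is $\sigma$-angle-bounded by Remark 2.1(4).

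The operator $Ax=\delta x+Bx-(1,0,0,\dots)$ has the stated properties, and its zero is $x^*=(q^j)_{j\ge1}$. Each evaluation reaches at most one new coordinate. Hence $x_j=0$ for $j>N$, which gives the first bound. The second follows from strong monotonicity. □

Taking $q=N/(N+1)$ gives $r(x)\ge e^{-1}(N+1)^{-\beta}\|x^*\|$. Also, $q\ge1-\delta^{1/\beta}$. Hence no such method satisfies the bound of Theorem 3.2 or 4.1 with $\gamma>1/(3\sqrt\sigma)$.

Finally, consider a linear scheme that stores $m$ vectors and repeats a fixed cycle with $d$ evaluations of $A$. Its coefficients may depend on $\kappa$. This covers one-step, multi-step and alternated inertia with constant parameters, combined with gradient or extragradient steps. Apply it to $Ax=ax$ on $C=\mathbb R^2\cong\mathbb C$, with $a$ in

$$\Omega_\kappa=\{a:|\arg a|\le\pi/3,\ \operatorname{Re}a\ge1/\kappa,\ |a|\le1\}.$$

These operators are $1$-Lipschitz, $\kappa^{-1}$-strongly monotone and $1$-angle-bounded. One cycle multiplies the state by an $m\times m$ matrix $U(a)$ whose entries are polynomials of degree at most $d$. If the scheme stays at rest when $A=0$, then $1$ is an eigenvalue of $U(0)$.

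**Theorem 4.3.** *For each $m$ and $d$ there is $K_{m,d}$ with the following property. For every $\kappa\ge2$ and every such matrix $U$ with $1$ an eigenvalue of $U(0)$, the spectral radius of $U(a)$ is at least $1-K_{m,d}/\kappa$ for some $a\in\Omega_\kappa$.*

*Proof.* Write

$$\chi(s,a)=\det((s-1)I+U(a))=\sum_{j,k}c_{jk}s^ja^k.$$

This polynomial is monic of degree $m$ in $s$, has degree at most $md$ in $a$, and has $c_{00}=0$. Consider all triples $(\kappa,\delta,\chi)$, with $\chi$ of this form, $\kappa\ge2$ and $0<\delta\le1$, such that

$$a\in\Omega_\kappa,\quad\chi(s,a)=0\quad\Longrightarrow\quad|1-s|\le1-\delta.\tag{4.1}$$

It suffices to show that $\kappa\delta$ is bounded on this set.

Suppose not. The set is semialgebraic, so it contains a semialgebraic curve along which $\kappa\delta\to\infty$, and the coordinates of this curve have Puiseux expansions [5]. Along it, $\kappa\to\infty$ and $\delta\ge\kappa^{2\varepsilon-1}$ for some $\varepsilon\in(0,1/2)$. Each $c_{jk}$ either vanishes identically or satisfies

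$$c_{jk}=(b_{jk}+o(1))\kappa^{-v_{jk}},\qquad b_{jk}\ne0.$$

By (4.1), the coefficient of $s^j$ is bounded for $a\in[1/2,1]$. Hence $v_{jk}\ge0$.

Fix $\ell\in(0,\varepsilon)$. Among the pairs with $c_{jk}\not\equiv0$, call $(j,k)$ *active at $t$* if it minimizes $v_{jk}+j(t-\ell)+kt$. Three noncollinear active pairs determine $\ell$ and $t$. We may therefore choose $\ell$ so that the active pairs are collinear for every $t$.

After division by the leading power of $\kappa$, the polynomial $\chi(\kappa^{\ell-t}s,\kappa^{-t}a)$ converges to

$$\chi_t(s,a)=\sum_{(j,k)\text{ active}}b_{jk}s^ja^k.$$

Let $\Sigma=\{a\ne0:|\arg a|<\pi/3\}$. By (4.1) and Hurwitz's theorem, for $0<t<1$,

$$\chi_t\text{ has no zero in }\{\operatorname{Re}s<0\}\times\Sigma.\tag{4.2}$$

At $t=0$, only $(m,0)$ is active. At $t=1-\varepsilon$ we have $\kappa^{\ell-t}=o(\delta)$, so the same argument shows that $\chi_t$ has no zero in $\mathbb C\times\Sigma$. It is then independent of $s$. Its active pairs have $j=0$, and hence $k\ge1$.

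Let $t^*\in(0,1)$ be the first value at which a pair $(j',k')$ with $k'\ge1$ is active. Some pair $(j,0)$ is active just before $t^*$ and at $t^*$. Comparing slopes in $t$ gives $j'+k'<j$. By collinearity,

$$\chi_{t^*}(s,a)=s^jf(a^u/s^v),$$

where $v>u\ge1$ are coprime integers and $f$ is a nonconstant polynomial with $f(0)\ne0$. Let $\zeta$ be a root of $f$. Since $v\ge2$, the equation $s^v=a^u/\zeta$ has a solution with $\operatorname{Re}s<0$ for some $a\in\Sigma$. This contradicts (4.2). □

## 5. Examples and applications

### 5.1. Operators without a potential

**Example 5.1.** Let $f$ be convex with Lipschitz gradient, let $D$ be bounded and linear, and let $B$ be $\mu$-strongly monotone and $\ell$-Lipschitz. By Remark 2.1,

$$A=\nabla f+D^*BD$$

satisfies (C2) with $\sigma=\max\{1,\ell^2/(4\mu^2)\}$, whatever $f$ and $D$ are.

Taking for $D$ a discrete gradient gives obstacle problems for quasilinear elliptic operators with a nonsymmetric flux law. Taking an arc–path incidence matrix gives traffic equilibria with asymmetric costs. In both cases the gain $\gamma$ depends only on $\ell/\mu$, and not on the conditioning caused by the mesh or the network.

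### 5.2. Application to compositions of proximal mappings

Alternated inertia has also been applied to the proximal gradient method [13]. The next result covers that method with step size at most $1/L$, because such a gradient step is a proximal mapping. It also covers cyclic projections onto closed convex sets.

**Corollary 5.1.** *Let $T=\operatorname{prox}_{f_m}\circ\dots\circ\operatorname{prox}_{f_1}$, where the $f_i$ are proper, convex and lower semicontinuous, and suppose that $\operatorname{Fix}T\ne\emptyset$. Take the parameters (C3) for $\sigma=m(m+1)/2$. Define $w_n$ as in Step 1, and put*

$$x_{n+1}=(1-\theta/2)w_n+(\theta/2)Tw_n.$$

*Then $\{x_n\}$ converges weakly to a fixed point of $T$, and $\min_{j\le n}\|w_j-Tw_j\|=O(n^{-1-\gamma})$.*

*Proof.* We show that $I-T$ is $\sigma$-angle-bounded. Given $x$, put $x^0=x$, $x^i=\operatorname{prox}_{f_i}x^{i-1}$ and $X_i=x^{i-1}-x^i\in\partial f_i(x^i)$. Do the same for $y$ and $z$, and set

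$$a_i=X_i-Z_i,\qquad b_i=X_i-Y_i,\qquad E=\sum_i\langle b_i,x^i-y^i\rangle\ge0.$$

We have $z-y=z^i-y^i+\sum_{j\le i}(b_j-a_j)$. Applying (2.1) to each $\partial f_i$ therefore gives

$$\sum_i\langle a_i,z-y\rangle\le E+\sum_i\Big\langle a_i,\sum_{j\le i}b_j\Big\rangle-\frac12\sum_i\|a_i\|^2\le E+\frac{m(m+1)}4\sum_i\|b_i\|^2.$$

Similarly, $x-y=x^i-y^i+\sum_{j\le i}b_j$ gives

$$\sum_i\langle b_i,x-y\rangle\ge E+\frac12\sum_i\|b_i\|^2.$$

Together these prove (2.1) for $I-T$.

Thus $F=(I-T)/2$ is $1$-Lipschitz and $\sigma$-angle-bounded, and (3.2) holds with $e_n=0$ and $\hat h_n=h_n$. The proof of Theorem 3.2, up to (3.11), uses nothing else. □

## 6. Conclusions

For Lipschitz continuous angle-bounded operators, alternated inertia improves the exponent in both the sublinear and the linear complexity of single projection methods. It needs no objective function, no extra projection and no extra stored iterate. The inertial parameters must be unbounded, and Fejér monotonicity is guaranteed at the ends of blocks instead of at every even index. The gain has the optimal order $\sigma^{-1/2}$, while linear schemes of bounded memory and period give no gain in the exponent of $\kappa$. The best absolute constant in the gain, and parameters that realize a useful part of it in practice, remain to be found.
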